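# Finite-alphabet recovery in overloaded MIMO systems: a threshold of order √(log p)/p under sparse LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $N$ symbols of a $p^2$-QAM alphabet from $n<N$ observations through an i.i.d. complex Gaussian channel. Box-constrained recovery tolerates an overload $1-n/N$ up to $1/p$, whereas exhaustive search tolerates any fixed overload at high SNR. We ask how far efficient detectors can go when $p$ is larger than an absolute constant and at most $\sqrt N$, fixed $p$ included. First, for polynomially small noise, a periodic correction of the box solution reaches the overload $c\sqrt{\log p}/p$ in polynomial time. Next, we prove that any detector working at overload $Ct^4\sqrt{\log p}/p$ solves the learning with errors (LWE) problem with $t$-sparse secrets. Assume that the running-time exponent of that problem is unbounded in $t$ for inverse-polynomial noise. Then, for each exponent $b$ and noise level at least $N^{-b}$, detectors running in time $N^b$ cannot exceed the overload $C_b\sqrt{\log p}/p$. The two bounds differ by a factor independent of $p$ and $N$.

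**Keywords:** Compressed sensing, underdetermined system, simplicity, massive MIMO, learning with errors, computational threshold.

## 1. Introduction

A finite-alphabet vector can be identified from fewer linear observations than it has entries. In a MIMO uplink, this allows $n$ receive antennas to serve $N>n$ streams. Exhaustive search is impractical in large systems, so the relevant quantity is the largest overload $1-n/N$ that an efficient detector can handle.

For binary alphabets, linear programming succeeds when $n/N>1/2$ [2, 3]. Hajji, Aïssa-El-Bey and Amis [1] treated complex channels and QAM alphabets with $p$ levels per real dimension. Their simplicity-based detector replaces the alphabet by a box. Its cost does not depend on $p$, and its noise-free transition lies at $n/N=(p-1)/p$. Its error rate on noisy real channels is analyzed in [4, 5]. The tolerated overload $1/p$ vanishes for large alphabets, which raises the question of whether this reflects the relaxation or the detection problem itself.

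Some other detectors are well understood. Message passing has an explicit threshold for each fixed alphabet, and it raises the binary limit on $N/n$ from $2$ to $2.0855$ [6]. Square binary systems can be decoded in polynomial time at the maximum-likelihood (ML) threshold [7]. Lattice reduction needs only one observation if the noise is exponentially small [8].

Less is known about lower bounds. Dean and Goldsmith [9] proposed a reduction from lattice problems to MIMO decoding, whose validity is questioned in [10]. The LWE problem [11] and its continuous form [12, 13] imply the hardness of finding short integer vectors near the kernel of a Gaussian matrix [15]. Lattice assumptions also give hardness of sparse regression with ill-conditioned designs or non-unique solutions [14]. Statistical-query lower bounds hold for the related problem of regression with discrete Gaussian noise [16]. These results do not locate the threshold for uniform QAM symbols.

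Here we show that, under a sparse LWE assumption and at polynomial SNR, the efficient overload has order $\sqrt{\log p}/p$. Thus the vanishing overload found in [1] is inherent, and the box loses a factor of order $\sqrt{\log p}$.

The main result is a reduction that hides an LWE secret in the kernel of the channel. The usual conversion of LWE samples into Gaussian variables [13] needs a width of order $\sqrt{\log N}$, which does not fit in a fixed alphabet. We use bounded variables instead and freeze the symbols that are too close to the boundary, much as the binding constraints do in [1]. Freezing correlates the hidden vector with the symbols. The key step cancels this correlation by contracting the frozen rows of a kernel basis along one known direction. The general ideas of quiet planting [17], moment matching along a hidden direction [18] and second-moment bounds for such directions [19] come from earlier work.

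The paper establishes **(i)** a polynomial-time detector for overload $c\sqrt{\log p}/p$, for large $p\le\sqrt N$ and polynomially small noise, **(ii)** an unconditional reduction from $t$-sparse LWE to detection at overload $Ct^4\sqrt{\log p}/p$, and **(iii)** the resulting matching lower bound under the sparse LWE assumption.

Section 2 gives the model and the assumption. Section 3 treats the detector, Section 4 the reduction, and Section 5 what remains open.

*Notations:* $(\cdot)^*$ is the conjugate transpose, $(\cdot)^\dagger$ the pseudo-inverse and $\|\cdot\|$ the Euclidean or operator norm. A *standard* vector or matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. $\lfloor\cdot\rceil$ is entrywise rounding to $\mathbb Z[j]$, with ties rounded up. TV is the total variation distance. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. System model and overview

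### 2.1. Overloaded massive MIMO systems

The receiver knows a standard $n\times N$ matrix $H$ and observes

$$y=Hx+\zeta,\qquad \zeta\sim\mathcal{CN}(0,\sigma^2I_n).\tag{1}$$

The real and imaginary parts of the entries of $x$ are i.i.d. uniform on $\{0,\dots,p-1\}$, and $H,x,\zeta$ are independent. This is square QAM up to an affine map. We put $k=N-n$, so that the overload is $k/N$. The detector of [1] solves

$$(P_{SI}):\quad \min_{\tilde x}\|y-H\tilde x\|\quad\text{subject to}\quad \operatorname{Re}\tilde x,\ \operatorname{Im}\tilde x\in[0,p-1]^N.$$

The ML detector prefers a given $x'\ne x$ with probability at most $\mathbb E\,e^{-\|H(x'-x)\|^2/4\sigma^2}\le(4\sigma^2)^n$. Its error probability is therefore at most $p^{2N}(4\sigma^2)^n$. For $\sigma\le N^{-3}$, this tends to zero if $p$ and $n/N>0$ are fixed, and also if $p\le\sqrt N$ and $n\ge N/2$.

### 2.2. Learning with errors with sparse secrets

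**Definition 2.1. Sparse LWE.** In the problem $\mathrm{SLWE}(d,t,\beta)$, a secret $s\in\{0,\pm1\}^d$ with exactly $t$ nonzero entries must be found from independent samples

$$(a,\ a^Ts+e \bmod 1),\qquad a\text{ uniform on }[0,1)^d,\quad e\sim\mathcal N(0,\beta^2).$$

**Assumption 2.1.** *For every $b\ge1$ there is an integer $t$ such that no algorithm running in time $d^b$ solves $\mathrm{SLWE}(d,t,d^{-b})$ with probability at least $1/4$ for every secret and all large $d$.*

Exhaustive and meet-in-the-middle searches take time $d^{\Theta(t)}$, and the assumption only asks that the exponent be unbounded. Ordinary LWE in dimension $\ell$ with modulus $q$ reduces to sparse LWE when, roughly, $t\log(d/t)$ exceeds $\ell\log q$ [13]. This supports the assumption for growing $t$. For constant $t$ it is a conjecture, and we use it only in Corollary 4.1.

Algorithms may be randomized. Running times count real arithmetic operations and evaluations of, or draws from, explicit one-dimensional laws.

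## 3. Recovery beyond the simplicity threshold

### 3.1. Proposed method definition and theoretical study

The box uses only the boundary of the alphabet. We also use its periodicity. Let $P$ be the orthogonal projector onto $\ker H$, and apply $\psi(z)=\sin(2\pi\operatorname{Re}z)+j\sin(2\pi\operatorname{Im}z)$ entrywise. Starting from a solution $x^{(0)}$ of $(P_{SI})$, compute

$$x^{(1)}=x^{(0)}-\frac{P\psi(x^{(0)})}{2\pi\hat\mu},\qquad \hat\mu=\frac1N\sum_i\cos(2\pi\operatorname{Re}x^{(0)}_i).$$

Then run $\lceil\log_2N\rceil$ iterations of $x^{(l+1)}=H^\dagger y+P\lfloor x^{(l)}\rceil$ and round the result.

**Theorem 3.1. Achievable overload.** *There are absolute constants $c_0>0$ and $p_0$ such that, if $p_0\le p\le\sqrt N$, $0\le\sigma\le N^{-3}$ and $k/N\le c_0\sqrt{\log p}/p$, this detector, applied after discarding surplus antennas, returns $x$ with probability tending to one as $N\to\infty$.*

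*Proof of Theorem 3.1.* Put $\Delta=c_0\sqrt{\log p}$ and discard antennas until $k=\lfloor\Delta N/p\rfloor$. Put $L=\lceil128\Delta\rceil$ and $R=8L$. Choose $c_0$ small and then $p_0$ large, so that $\Delta\ge2$, $L\le p$ and

$$\mu(u):=e^{-\pi^2\|u\|^2}\ge p^{-1/12}\quad\text{for }\|u\|\le R.$$

We may realize $\ker H$ as the column span of a standard $N\times k$ matrix $A$ independent of $x$. The following events have probability tending to one.

(a) $\|\zeta\|\le2\sigma\sqrt N$ and $s_{\min}(H)\ge1/N$. Indeed, the least singular value of a standard $n\times n$ matrix is below $r$ with probability at most $nr^2$ [20].

(b) $\|A^*A/N-I\|\le p^{-1/3}$, and every submatrix of $A$ with at most $4Np^{-1/3}$ rows has norm at most $\sqrt N/5$. This follows from the usual Gaussian singular value bounds [21] and a union bound.

(c) For $J=\{i:\operatorname{Re}x_i\le L-1\}$ and every $u$, the negative part of $\operatorname{Re}(A_Ju)$ has norm at least $\|u\|\sqrt{|J|}/8$. To see this, note that $|J|\ge64k$ with high probability. By Gordon's inequality [22] and Gaussian concentration, an $m\times2k$ matrix $G$ with i.i.d. $\mathcal N(0,1)$ entries satisfies, with high probability,

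$$\min_{\|u\|=1}\|(Gu)_-\|\ge\sqrt{m/2\pi}-\sqrt{2k}-0.02\sqrt m .$$

This is at least $\sqrt m/5$ for $m\ge64k$, and passing to the complex normalization divides it by $\sqrt2$.

(d) For all $\|u\|\le R$,

$$\Big|\frac1N\sum_i\cos(2\pi\operatorname{Re}(Au)_i)-\mu(u)\Big|\le p^{-1/3},\qquad \Big\|\frac{A^*\psi(Au)}N-2\pi\mu(u)u\Big\|\le p^{-1/3}.$$

The subtracted terms are the expectations, by Gaussian integration by parts. For fixed $u$ and a fixed unit test vector, the summands are uniformly subgaussian. A deviation of $p^{-1/3}/4$ thus has probability at most $Ce^{-cNp^{-2/3}}$. Under (b), all terms are $C$-Lipschitz in $u$. A $1/p$-net of the ball and a $1/2$-net of the test vectors have logarithmic size at most $Ck\log p$, which is negligible against $Np^{-2/3}$ for large $p$. This proves (d).

Optimality of $x^{(0)}$ gives $\|H(x^{(0)}-x)\|\le2\|\zeta\|$. By (a), $x^{(0)}-x=Au+u^\perp$ with $\|u^\perp\|\le1/N$, and also $\|H^\dagger\zeta\|\le1/N$. The box constraint gives $\operatorname{Re}(Au)_i\ge-L$ on $J$, so (c) yields $\|u\|\le R$.

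By periodicity, (b) and (d),

$$|\hat\mu-\mu(u)|\le2p^{-1/3},\qquad P\psi(x^{(0)})=A(2\pi\mu(u)u+\xi),\qquad\|\xi\|\le CRp^{-1/3}.$$

Hence $\|x^{(1)}-x\|\le CRp^{-1/4}\sqrt N\le p^{-1/6}\sqrt N$.

Finally, suppose that $r=x^{(l)}-x$ has norm at most $p^{-1/6}\sqrt N$. Then $\lfloor r\rceil$ has norm at most $2\|r\|$ and at most $4\|r\|^2$ nonzero entries. By (b),

$$\|x^{(l+1)}-x\|=\|P\lfloor r\rceil+H^\dagger\zeta\|\le\|r\|/2+1/N.$$

The final error is below $1/2$, so rounding returns $x$. ∎

### 3.2. Complexity analysis

The detector adds $O(N^3)$ operations to one solution of $(P_{SI})$. Its cost is therefore polynomial in $N$, with an exponent independent of $p$.

## 4. The limit of efficient detection in noisy massive MIMO transmission

### 4.1. Reduction definition and theoretical analysis

**Theorem 4.1. Reduction from sparse LWE.** *For each $\varepsilon\in(0,1)$ there are constants $C_\varepsilon,k_\varepsilon$ with the following property. Suppose that $2\le p\le N$, $k_\varepsilon\le k<N$, $1\le t\le d\le k^{1/4}$ and*

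$$\frac kN\ge C_\varepsilon\,t^4\,\frac{\sqrt{\log p}}p,\qquad 0<\beta\le\min\Big\{\frac{\sigma}{5\sqrt N},\ \frac1{2\sqrt{\log N}}\Big\}.\tag{2}$$

*Let a detector for model (1) return $\hat x$ with $\|\hat x-x\|^2\le N$ with probability $P_0$. Then one call to it and $O(N^3)$ further operations solve $\mathrm{SLWE}(d,t,\beta)$ from $2N$ samples, with probability at least $P_0-\varepsilon$ for every secret.*

The reduction needs a bounded substitute for the Gaussian law. Put $\tau=\lceil6\sqrt{\log p}\,\rceil\ge5$ and $v=2\tau^2$, and let $\varphi$ be the $\mathcal N(0,\tau^2)$ density. For $h\ge0$ define

$$\lambda(h)=C_0\big(e^{-\tau^2}+e^{-h^2/4\tau^2}\big),$$

where $C_0$ is a large absolute constant.

**Proposition 4.1. Bounded lifts.** *If $\lambda(h)\le1$, then $h\ge3\tau$ and there is an even density $\nu_h$, supported on $[-h,h]$, which has variance $\tau^2$, is uniform modulo $1$, and satisfies $|\nu_h/\varphi-1|\le\lambda(h)$ on $[-h,h]$.*

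The proof is in Appendix A. A complex variable is said to have law $\nu_h$ when its real and imaginary parts are independent with that law. Let $\mathcal S=[-\frac12,p-\frac12)^2\subset\mathbb C$, and let $\operatorname{dist}(w)$ be the maximum-norm distance from $w$ to the complement of $\mathcal S$.

**Step 1: free and frozen symbols.** For each $i\le N$, draw independently

$$T_i\text{ uniform on }\mathcal S,\qquad e_i\sim\mathcal{CN}(0,2\beta^2),\qquad Y_{i1},\dots,Y_{it}\sim\mathcal{CN}(0,v).$$

Put $Y_i=\sum_mY_{im}$, $w_i=T_i-e_i-Y_i$, $h_i=(\operatorname{dist}(w_i)-1)_+/t$ and $\lambda_i=\lambda(h_i)$. If $\lambda_i\le1/t$, declare $i$ *free* with probability

$$\prod_u\frac{\nu_{h_i}(u)}{(1+\lambda_i)\varphi(u)},\tag{3}$$

where $u$ runs over the $2t$ real components of $Y_{i1},\dots,Y_{it}$. All other indices are *frozen* and form the set $F$. For a free index, keep $w_i$ and discard $T_i$, $e_i$ and the $Y_{im}$. Put $g=(Y_i/\sqrt{tv})_{i\in F}$. Abort if $|F|>k/4$ or $\|g\|^2>k/2$.

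**Step 2: the channel.** Give each free index two LWE samples, combined as real and imaginary parts into a complex pair $(a_i,b_i)$. Draw each $D_{il}$, $l\le d$, from $\nu_{h_i}$ conditioned on $D_{il}\equiv a_{il}$ modulo $\mathbb Z[j]$. With independent standard matrices $G_0,G_1,G_2$, where $G_0$ has size $|F|\times(k-1)$, form

$$A=\begin{pmatrix}B&0&0\\G_1&G_2&D\end{pmatrix},\qquad B=\Big(I-\frac{gg^*}k\Big)^{1/2}(G_0G_0^*)^{1/2}.\tag{4}$$

The top rows are indexed by $F$, and the column blocks have widths $|F|$, $k-|F|-d$ and $d$. Let $K$ be the column span of $A$. Put $H=(H_0H_0^*)^{1/2}W$, where $H_0$ is a fresh standard $n\times N$ matrix and $W$ is uniform among the $n\times N$ matrices with orthonormal rows and kernel $K$.

**Step 3: the observation.** Define

$$x^\circ_i=\lfloor T_i\rceil-e_i\quad(i\in F),\qquad x^\circ_i=\lfloor w_i+b_i\rceil-b_i\quad(i\notin F).$$

Abort if $\|H\|>3\sqrt N$. Otherwise draw $\zeta'\sim\mathcal{CN}(0,\sigma^2I-2\beta^2HH^*)$, which is possible by (2). Run the detector on $H$ and $y=Hx^\circ+\zeta'$.

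**Step 4: the secret.** With $M=N-|F|$, output the rounding of $\operatorname{Re}\big(D^*(\hat x-x^\circ)_{F^c}\big)/(vM)$.

*Proof of Theorem 4.1.* Put $\eta=t^4\tau N/(pk)$. By (2), $\eta\le8/C_\varepsilon$.

*(a) Few symbols are frozen.* In Step 1, let $\pi_i=\Pr(i\in F\mid T_i,e_i)$ and $h=\operatorname{dist}(T_i-e_i)/(4t)$. We claim that $\pi_i\le6t\lambda(h)$.

We may assume $\lambda(h)\le1/t$, and then $h\ge3\tau$. With probability at least $1-2t\lambda(h)$, all $2t$ real components of the $Y_{im}$ lie in $[-h,h]$. On that event $h_i\ge h$, and (3) is at least $1-4t\lambda(h)$. This proves the claim.

Moreover, $\Pr(\operatorname{dist}(T_i-e_i)\le r)\le4(r+1)/p$. Since the density of $w_i$ is at most $p^{-2}$, also $\Pr(0<\operatorname{dist}(w_i)\le r)\le4r/p$. Integrating $\sqrt\lambda$ and $\lambda$ against these bounds, and using $e^{-\tau^2/2}\le1/p$, gives

$$\mathbb E\sum_i\sqrt{\pi_i}\le\frac{Ct^{3/2}\tau N}p\le C\eta k,\qquad \mathbb E\sum_{i\notin F}\lambda_i\le\frac{Ct\tau N}p=\frac{C\eta k}{t^3}.\tag{5}$$

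*(b) The LWE samples replace the discarded variables.* Condition on the data kept in Step 1. Since $\nu_{h_i}$ is uniform modulo $1$, the entries $D_{il}$ are independent with laws $\nu_{h_i}$.

For a free index, redefine $e_i$ as its complex LWE noise and $Y_{i1},\dots,Y_{it}$ as the numbers $s_lD_{il}$ with $s_l\ne0$. Redefine $T_i=w_i+e_i+U_i$, where $U=Ds$. We extend $U$ by zero on $F$, so that $U\in K$.

By (3), the discarded variables had exactly the law of these new ones, conditioned on $T_i\in\mathcal S$. That event holds whenever $|e_i|<1$, so it fails with probability at most $e^{-1/2\beta^2}\le N^{-2}$. The joint law of all the variables of Step 1 therefore changes by at most $1/N$ in TV.

*(c) Only $U$ matters among the directions of $D$.* We use the following proposition, proved in Appendix B.

**Proposition 4.2. Masking.** *Let a vector $Z$ have independent centered entries, whose $\chi^2$-divergences from $\mathcal{CN}(0,1)$ sum to $\chi$. For $\kappa\ge8$, the span of $Z$ and $\kappa-1$ independent standard vectors is within TV distance $C\sqrt{\chi/\kappa}$ of the span of $\kappa$ standard vectors. If $\chi\le\kappa/4$ and the entries match the Gaussian moments up to order three, the distance is at most $C/\sqrt\kappa$.*

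The masking vectors are the columns of $G_2$, so $\kappa\ge k/2$. Each of the $d-t$ columns of $D/\sqrt v$ outside the support of $s$ matches three moments and has $\chi\le3\sum_{i\notin F}\lambda_i$. By (5), this is at most $k/8$ except with probability $C\eta$. Replace these columns one at a time by standard ones, conditionally on the other columns of $D$, on $e$ and on the kept data. This costs at most $C\eta+Cd/\sqrt k$ in TV.

For the other columns, let $S_m=Y_{\cdot1}+\dots+Y_{\cdot m}$ and $Z_m=Y_{\cdot m}-S_m/m$ on the free rows. These columns span the same space as $U=S_t$ and $Z_2,\dots,Z_t$. Replace $Z_2,\dots,Z_t$ in that order, conditioning at stage $m$ on $S_m,Y_{\cdot,m+1},\dots,Y_{\cdot t}$, on $e$ and on the kept data. This conditioning fixes $T$, $U$ and $Z_{m+1},\dots,Z_t$.

The entries of $Z_m$ are conditionally independent, and they are centered by exchangeability. Write $\nu$ and $\phi$ for the complex densities $\nu_{h_i}$ and $\mathcal{CN}(0,v)$. The conditional density of $Z_{im}$ relative to $\mathcal{CN}(0,v(m-1)/m)$ is at most

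$$(1+\lambda_i)^{2m}\,\phi^{*m}(S_{im})/\nu^{*m}(S_{im}),$$

where the exponent $*m$ denotes convolution. The expectation of this bound is at most $(1+\lambda_i)^{2t}\le1+7t\lambda_i$. Thus $\mathbb E\chi\le C\eta k/t^2$ by (5), and the $t-1$ replacements cost at most $C\sqrt\eta$ in total.

Jointly with $(T,e)$, we may now treat $K$ as the column span of (4) with $D$ replaced by $U$ and $d-1$ standard columns.

*(d) The vector $U$ is also hidden.* Given the symbols, $U$ is not centered, so Proposition 4.2 does not apply. The contraction along $g$ in (4) compensates for this, as the next proposition shows. Its proof is in Appendix C.

**Proposition 4.3. Quiet planting with frozen rows.** *Let the pairs $(Y_i,\mathbb 1_{i\in F})$, $i\le N$, be independent, with $Y_i\sim\mathcal{CN}(0,1)$, $\pi_i=\Pr(i\in F)$ and $\sum_i\sqrt{\pi_i}\le\delta k$. Put $g_i=Y_i\mathbb 1_{i\in F}$ and $U=Y-g$. Independently, let $z$ be uniform on the unit sphere of $\mathbb C^k$ and let $G$ be standard of size $N\times k$. Define*

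$$\tilde A=Uz^*+(I-gg^*/k)^{1/2}\,G\,(I-zz^*)$$

*when $|F|\le k/4$ and $\|g\|^2\le k/2$, and arbitrarily otherwise. If $\delta$ is below an absolute constant, then $\tilde A$ is within TV distance $C\delta^{1/4}+o(1)$ of a standard matrix. The term $o(1)$ depends only on $\delta$ and $k$, and vanishes as $k\to\infty$.*

In the polar decomposition $G_0=(G_0G_0^*)^{1/2}(I\ \ 0)\,O$, the unitary matrix $O$ depends only on $G_0$. Multiplication by it leaves the law of independent standard rows unchanged. Hence the subspace obtained in (c) has the law of the column span of $\tilde A$, with $Y$ normalized by $\sqrt{tv}$.

By (b), we may use the original law of Step 1. Given $(T,e)$, the variables $Y_i/\sqrt{tv}$ are then exactly standard, and the rows are independent. By (5), $\sum_i\sqrt{\pi_i}\le\delta k$ except with probability $C\eta/\delta$. Consequently, up to a TV error

$$C\big(\sqrt\eta+\eta/\delta+\delta^{1/4}+k^{-1/4}\big)+o(1),\tag{6}$$

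Step 1 does not abort and $K,T,e$ are independent, with $K$ a uniform subspace, $T$ uniform on $\mathcal S^N$ and $e\sim\mathcal{CN}(0,2\beta^2I)$. Under that law $H$ is standard, by its polar decomposition, and $\|H\|\le3\sqrt N$ with probability $1-o(1)$.

*(e) Conclusion.* Put $x=\lfloor T\rceil$. On free rows $b_i\equiv U_i+e_i$ modulo $\mathbb Z[j]$, so $x^\circ=x-U-e$ on all rows. Since $HU=0$,

$$y=Hx+(\zeta'-He).$$

Under the law obtained in (d), this is exactly model (1). Choose $\delta$ small, then $C_\varepsilon$ large, then $k_\varepsilon$ large. By (6), the reduction obtains $\|\hat x-x\|^2\le N$ with probability at least $P_0-\varepsilon/2$.

On free rows, $\hat x-x^\circ=Ds+e+(\hat x-x)$. For the column $D_l$, the variable $D_l^*(Ds+e)/(vM)$ has conditional mean $s_l$ and variance at most $Ct/M$. By Chebyshev's inequality, except with probability $Cdt/N$, each such variable is within $1/5$ of $s_l$ and each $\|D_l\|^2$ is at most $2vM$. Since $M\ge3N/4$ and $v\ge50$, the term $\hat x-x$ then contributes at most $\sqrt{2N/(vM)}<1/4$. Step 4 therefore returns $s$. ∎

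### 4.2. Complexity analysis

Each of the at most $2Nd$ real lifts is a draw from at most $p+1$ points. The rest of the reduction is linear algebra in dimension $N$, which gives the stated $O(N^3)$ cost. The exponent does not depend on $t$.

**Corollary 4.1. Computational overload threshold.** *Under Assumption 2.1, for every $b\ge1$ there is a constant $C_b$ with the following property. Let $p,n,\sigma$ be efficiently computable functions of $N$ with $2\le p\le\sqrt N$, $\sigma\ge N^{-b}$ and*

$$1-\frac nN\ge C_b\,\frac{\sqrt{\log p}}p .$$

*Then no detector running in time $N^b$ recovers $x$ with probability at least $1/2$ for all large $N$. In particular, if $(1-n/N)\,p/\sqrt{\log p}\to\infty$, no polynomial-time detector does so at any inverse-polynomial noise level.*

*Proof of Corollary 4.1.* Let $t$ be given by Assumption 2.1 for the exponent $b'=8(b+4)$, and put $C_b=\max(2,C_{1/4}t^4)$. Given $d$, take $N=d^8$. Then $k\ge\sqrt N=d^4$, and $\beta=d^{-b'}$ satisfies (2) for large $d$. By Theorem 4.1, such a detector would solve $\mathrm{SLWE}(d,t,d^{-b'})$ with probability at least $1/4$ in time $N^b+O(N^3)\le d^{b'}$. ∎

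| Detector | Cost | Tolerated overload |
|---|---|---|
| Box, noise-free [1] | polynomial | $1/p$ |
| Section 3 | polynomial | at least $c_0\sqrt{\log p}/p$ |
| Any, under Assumption 2.1 | $N^b$, $b\ge3$ | at most $C_b\sqrt{\log p}/p$ |
| ML by exhaustive search | exponential | any constant below $1$ |

Table 1: Tolerated overload for a large fixed $p$. The last three rows take $\sigma=N^{-3}$.

## 5. Conclusions

For large QAM alphabets at high polynomial SNR, the overload $1/p$ of simplicity-based recovery can be improved by a factor of order $\sqrt{\log p}$. Under Assumption 2.1, detectors with a given polynomial running time can improve it further by at most a constant factor.

The constants are not optimized, and the results say nothing about small alphabets such as 4-QAM. Since $C_b$ depends on $b$, the lower bound for one fixed alphabet is a fixed power of $N$. Superpolynomial hardness follows when $p\to\infty$, however slowly, and the overload is of larger order than $\sqrt{\log p}/p$. The sharp constant, and a lower bound for fixed alphabets from a worst-case assumption, remain open.

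## Appendix A. Proof of Proposition 4.1

Put $\lambda_0=\lambda(h)/C_0$. For large $C_0$, the condition $\lambda(h)\le1$ forces $h\ge3\tau$. Let

$$\vartheta(u)=\sum_{m\in\mathbb Z}\varphi(u+m)\,\mathbb 1_{|u+m|\le h}.$$

Without the indicator, Poisson summation gives $1+2\sum_{l\ge1}e^{-2\pi^2\tau^2l^2}\cos(2\pi lu)$. The omitted terms sum to at most $Ce^{-h^2/2\tau^2}$. Hence $|\vartheta-1|\le C\lambda_0$.

The function $\nu^0=\varphi\mathbb 1_{[-h,h]}/\vartheta$ is an even density, uniform modulo $1$, whose variance is within $C\lambda_0\tau^2$ of $\tau^2$. The uniform laws on $[-\tau,\tau]$ and $[-3\tau,3\tau]$ are also uniform modulo $1$, since $\tau$ is an integer. Their variances are $\tau^2/3$ and $3\tau^2$, and their densities are at most $C\varphi$. Mixing $\nu^0$ with one of them, with weight at most $C\lambda_0$, makes the variance exactly $\tau^2$. On $[-h,h]$, the ratio of the mixture to $\varphi$ differs from $1$ by at most $C\lambda_0\le\lambda(h)$. ∎

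## Appendix B. Proof of Proposition 4.2

Multiply the matrix of the $\kappa$ vectors on the right by an independent Haar unitary matrix, which preserves its span. Relative to the standard law, the result has density $\mathcal L(A)=\mathbb E_z\prod_if_i((Az)_i)$. Here $z$ is uniform on the unit sphere of $\mathbb C^\kappa$, and $f_i$ is the density of $Z_i$ relative to $\mathcal{CN}(0,1)$.

The function $f_i-1$ is orthogonal to all polynomials of degree below $l$, with $l=2$ in the first case and $l=4$ in the second. For independent $z,z'$ and $\rho=z^*z'$, the Hermite expansion gives

$$\mathbb E\mathcal L^2\le\mathbb E\prod_i\big(1+\|f_i-1\|_2^2\,|\rho|^l\big)\le\mathbb E\,e^{\chi|\rho|^l}.$$

We have $\Pr(|\rho|^2>r)\le e^{-(\kappa-1)r}$. For $\chi\le\kappa/4$, it follows that

$$\mathbb E\mathcal L^2-1\le\mathbb E\big[\chi|\rho|^le^{\chi|\rho|^2}\big]\le C\chi\kappa^{-l/2}.$$

Both claims follow from $\mathrm{TV}\le\frac12(\mathbb E\mathcal L^2-1)^{1/2}$. The first claim is trivial when $\chi>\kappa/4$. ∎

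## Appendix C. Proof of Proposition 4.3

Put $\alpha=\sqrt\delta$, $r=\sqrt\alpha$ and $m=\mathbb E\|g\|^2$. By the Cauchy–Schwarz inequality, $m\le\sqrt2\,\delta k$. Thus the event

$$\mathcal E=\{|F|\le k/4,\ \|g\|^2\le\alpha k\}$$

has probability at least $1-C\alpha$. We show that the law of $\tilde A$ restricted to $\mathcal E$ has a relative density $\mathcal L$ with second moment $I\le1+C\alpha+o(1)$. Then $\mathbb E(\mathcal L-1)^2=I-2\Pr(\mathcal E)+1\le C\alpha+o(1)$, which proves the proposition.

**The second moment.** Primes denote an independent copy of $(z,Y,F)$. Put

$$\rho=z^*z',\qquad\theta=g^*g'/k,\qquad b=k-\|g\|^2.$$

The variable $\rho$ has density $\frac{k-1}\pi(1-|\rho|^2)^{k-2}$ on the unit disc. Two standard variables with correlation $\rho$ have, relative to independent ones, the density

$$M_\rho(u,u')=\frac1{1-|\rho|^2}\exp\frac{2\operatorname{Re}(\bar\rho\,\bar uu')-|\rho|^2(|u|^2+|u'|^2)}{1-|\rho|^2}.$$

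Given $(z,Y,F)$, we have $\tilde Az=U$. The images under $\tilde A$ of an orthonormal basis of $z^\perp$ are independent, each with relative density $\ell_g(a)=(k/b)e^{-|g^*a|^2/b}$.

Each of the $k-2$ directions orthogonal to $z$ and $z'$ contributes the Gaussian integral $\mathbb E[\ell_g\ell_{g'}]=(1-|\theta|^2)^{-1}$. The remaining direction of $z^\perp$ is mapped to $(U'-\rho U)/\sqrt{1-|\rho|^2}$, and $g^*U=0$. Treating the second copy in the same way gives

$$I=\mathbb E\bigg[\mathbb 1_{\mathcal E\cap\mathcal E'}\frac{k^2}{bb'}(1-|\theta|^2)^{2-k}\exp\Big(-\frac{|g^*U'|^2/b+|g'^*U|^2/b'}{1-|\rho|^2}\Big)\prod_iM_\rho(U_i,U'_i)\bigg].\tag{C.1}$$

On $\mathcal E\cap\mathcal E'$, we have $|\theta|\le\alpha$ and $k^2/(bb')\le1+C\alpha$.

The zero entries of $U$ cause no difficulty in this computation. One may first replace them by independent $\mathcal{CN}(0,\varsigma)$ variables, so that all densities exist, and then let $\varsigma\to0$. The bound in the next paragraph is uniform in $\varsigma$ and justifies the limit. The second moment is lower semicontinuous under weak convergence, so (C.1) is a valid upper bound, which is all we use.

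**The region $|\rho|>r$.** Bound the exponential in (C.1) by $1$ and $(1-|\theta|^2)^{2-k}$ by $e^{2\delta k}$, and sum over $F,F'$. On a free row, the sub-probability law of $U_i$ is dominated by $\mathcal{CN}(0,1)$. A frozen row carries the weight $\pi_i$. The kernel $M_\rho$ integrates to one in either argument, and $M_\rho(0,0)=(1-|\rho|^2)^{-1}$. For fixed $\rho$, therefore,

$$\mathbb E\Big[\mathbb 1_{\mathcal E\cap\mathcal E'}\prod_iM_\rho(U_i,U_i')\Big]\le(1-|\rho|^2)^{-k/4}\prod_i(1+\pi_i)^2\le(1-|\rho|^2)^{-k/4}e^{2\delta k}.$$

This region contributes at most $Ck\,e^{4\alpha^2k}(1-\alpha)^{3k/4-2}=o(1)$.

**The typical overlap.** For real $q$, let $\mathbb E_q$ denote expectation when each pair $(Y_i,Y_i')$ has correlation $q$ and the two freezing decisions are conditionally independent. The function $q\mapsto\mathbb E_q[g^*g']/k$ is continuous, and it is real by symmetry of the two copies. It is nonnegative at $0$ and at most $m/k$. Hence we can fix $q\in[0,2\delta]$ with

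$$\mathbb E_q[g^*g']=qk.\tag{C.2}$$

**Linearization for $|\rho|\le r$.** We apply

$$-|X|^2/b\le2q\operatorname{Re}X+q^2b$$

to $X=g^*U'$, and likewise to $g'^*U$. For $|\theta|\le\alpha$, Taylor's formula gives

$$-\log(1-|\theta|^2)\le-\log(1-q^2)+\frac{2q\operatorname{Re}(\theta-q)}{1-q^2}+(1+\alpha)|\theta-q|^2.$$

Completing the square gives

$$e^{(1+\alpha)k|\theta-q|^2}\le(1+o(1))\frac k\pi\int_{|\omega|\le r}\exp\Big(-\frac{k|\omega|^2}{1+\alpha}+2k\operatorname{Re}\big(\bar\omega(\theta-q)\big)\Big)d\omega,$$

because the Gaussian integrand is centered at a point of modulus at most $3\alpha\le r/2$.

After these substitutions we drop the indicator in (C.1), and the expectation factorizes over rows:

$$I\le o(1)+(1+C\alpha+o(1))\frac{k^2}{\pi^2}\iint_{|\rho|,|\omega|\le r}e^{\Phi(\rho,\omega)}\,d\rho\,d\omega.\tag{C.3}$$

Here $\Phi=k\Phi_0+\sum_i\log\mathbb E\,Q_i$, with

$$\Phi_0=\log\frac{1-|\rho|^2}{1-q^2}-\frac{|\omega|^2}{1+\alpha}-2q\operatorname{Re}\omega+\frac{2q^2}{1-|\rho|^2}-\frac{2q^2}{1-q^2},$$

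$$Q_i=M_\rho(U_i,U_i')\exp\bigg\{\frac{2q\operatorname{Re}(\bar g_iU_i'+\bar U_ig_i')-q^2(|g_i|^2+|g_i'|^2)}{1-|\rho|^2}+2\operatorname{Re}\Big[\Big(\frac q{1-q^2}+\bar\omega\Big)\bar g_ig_i'\Big]\bigg\}.$$

**The value at $(q,0)$.** We have $Y_i=U_i+g_i$ and $U_ig_i=0$. At $(\rho,\omega)=(q,0)$ it follows that

$$Q_i=M_q(Y_i,Y_i').$$

Since $Y_i$ and $Y_i'$ are exactly standard, $\mathbb E\,Q_i=1$. Also $\Phi_0(q,0)=0$, so $\Phi(q,0)=0$. This identity is the cancellation produced by the contraction along $g$.

**The gradient at $(q,0)$.** At this point, the derivatives of $\log\mathbb E\,Q_i$ are the $\mathbb E_q$-expectations of those of $\log Q_i$. The gradient in $\omega$ vanishes by (C.2). The derivative in $\operatorname{Im}\rho$ vanishes because $\mathbb E_q[U^*U']$ is real.

For the last derivative, use $\mathbb E_q[g^*Y']=q\,\mathbb E[g^*Y]=qm$ and (C.2) to get

$$\mathbb E_q[g^*U']=-q(k-m),\qquad\mathbb E_q[U^*U']=q(N-2m+k),\qquad\mathbb E\|U\|^2=N-m.$$

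The derivative of $\Phi$ in $\operatorname{Re}\rho$ thus equals the derivative at $u=q$ of

$$(k-N)\log(1-u^2)+\frac{2uq(N-2m+k)-2u^2(N-m)-2q^2(k-m)}{1-u^2}.$$

That derivative is $2q(1-q^2)^{-2}$ times

$$(N-k)(1-q^2)+(N-2m+k)(1+q^2)-2(N-m)-2q^2(k-m)=0.$$

**The Hessian.** On the domain of (C.3), the real Hessian of $\Phi_0$ is at most $-(2-C\alpha)I_4$.

If $i\notin F\cup F'$, then $Q_i=M_\rho(Y_i,Y_i')$. Hence

$$\mathbb E\,Q_i=1+\mathbb E\big[(Q_i-M_\rho(Y_i,Y_i'))\,\mathbb 1_{i\in F\cup F'}\big].$$

For small $\delta$, both functions in this difference, and their derivatives of order at most two, are bounded by $Ce^{(|Y_i|^2+|Y_i'|^2)/8}$. This bound is square integrable. By the Cauchy–Schwarz inequality, the first and second derivatives of $\mathbb E\,Q_i$ are at most $C\sqrt{\pi_i}$ in norm. In particular, $\mathbb E\,Q_i\ge1/2$ on the domain, and the Hessian of $\sum_i\log\mathbb E\,Q_i$ has norm at most $C\delta k$.

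The domain is convex and contains $(q,0)$, so

$$\Phi(\rho,\omega)\le-(1-C\alpha)\,k\,\big(|\rho-q|^2+|\omega|^2\big).$$

Substituting this in (C.3) gives $I\le1+C\alpha+o(1)$. ∎
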